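# Achievable Winnings on Binary Sequences: A Proof by Parlays and Counting

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A gambler bets at even odds on each of $n$ bits, seeing only the earlier ones. His stakes are real numbers and his credit is unlimited. Cover [1] proved that a function $w$ on $\{0,1\}^n$ can be his net winnings exactly when its values sum to zero. Cover also showed that the bets are then unique, gave a formula for them, and deduced which winnings are possible with bounded bets. We prove all of these statements, together with their consequences for prediction.

The idea is to count the initial capital as one more unknown, so that a plan of play consists of exactly $2^n$ numbers. A *parlay* stakes everything, again and again, on one chosen sequence, and so pays on that sequence alone. Combinations of parlays therefore produce every terminal fortune, and the count shows that no other plan can produce the same fortune. Necessity, sufficiency, uniqueness and the formula come out together.

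Cover's proof solves for the last bet and works backward. The later treatment of Rakhlin and Sridharan [2] also uses backward induction, with conditional expectations as a potential. Another route expands $w$ in an orthogonal system, either the Haar system [3] or the Walsh system (see [4, §8]). The proof below needs no backward recursion, conditional expectations or orthogonality relations.

Both of its ingredients are old. Dividing capital among strategies that each follow one sequence is a standard device in universal gambling, used for portfolios by Ordentlich and Cover [5]. In finance it is the decomposition into Arrow–Debreu securities, which Talponen and Turunen [6] use to simplify binomial option pricing. These are the closest arguments I know. The count is the one commonly used to show that the discrete Haar system is complete. What is offered here is their combination as a proof of the whole of Cover's theorem.

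## 2 Deterministic Predictors

Fix $n\ge 1$. For $\Theta\in\{0,1\}^n$, the *history* at stage $k$ is $\Theta_{<k}=(\Theta_1,\ldots,\Theta_{k-1})$. We write $hu$ for the concatenation of binary words $h$ and $u$, and $|h|$ for the number of ones in $h$.

**Definition 2.1 (Predictor).** A *predictor* assigns to each history $h\in\{0,1\}^{k-1}$, $1\le k\le n$, a probability $p_k(h)$ of guessing that the next bit is 1. It is *deterministic* if all these probabilities are 0 or 1. Its *score* is the fraction of its $n$ guesses that are right.

The following result of [1] has a standard proof, which shows our counting argument in miniature.

**Theorem 2.1.** *For $0\le j\le n$, a deterministic predictor has score $j/n$ on exactly $\binom nj$ sequences. In particular, it has score 0 on some sequence.*

**Proof.** Send each sequence to the set of stages at which the guess is right. Every subset of $\{1,\ldots,n\}$ occurs, since each bit in turn can be chosen to agree or disagree with the guess. There are $2^n$ sequences and $2^n$ subsets, so each subset occurs once. ∎

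## 3 Sequential Betting Systems

### 3.1 Achievable winnings

A *betting system* $b$ assigns a real bet $b_k(h)$ to each history $h\in\{0,1\}^{k-1}$, $1\le k\le n$. A positive bet backs 1 and a negative bet backs 0. A *plan* is a betting system together with an initial capital $c\in\mathbb R$. Its *terminal fortune* is the function

$$\Theta\longmapsto c+\sum_{k=1}^n b_k(\Theta_{<k})(2\Theta_k-1). \tag{3.1}$$

The system $b$ *achieves* $w$ if the plan $(0,b)$ has terminal fortune $w$.

We claim that *every $w:\{0,1\}^n\to\mathbb R$ is the terminal fortune of exactly one plan, namely*

$$c=2^{-n}\sum_{y\in\{0,1\}^n}w(y), \tag{3.2}$$

$$b_k(h)=2^{k-1-n}\sum_{u\in\{0,1\}^{n-k}}\bigl[w(h1u)-w(h0u)\bigr]. \tag{3.3}$$

**Proof.** For $y\in\{0,1\}^n$, let the parlay $P_y$ be the plan that starts with $2^{-n}$ and, at each stage $k$, stakes all it holds on the outcome $y_k$. It ends with 1 if $\Theta=y$ and with 0 otherwise. Since (3.1) is linear in $(c,b)$, the plan

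$$\sum_y w(y)P_y$$

has terminal fortune $w$. Its capital is (3.2). Its bet after $h\in\{0,1\}^{k-1}$ is (3.3), because the surviving parlays are the $P_{h1u}$, which back 1, and the $P_{h0u}$, which back 0, and each holds $2^{k-1-n}$.

A plan consists of $1+(1+2+\cdots+2^{n-1})=2^n$ numbers, and so does a terminal fortune. The linear map from plans to fortunes has just been shown to be onto, so it is also one-to-one. ∎

A function is therefore achievable precisely when its one plan has $c=0$, and any restriction on the bets is a restriction on the numbers (3.3). This is Cover's theorem.

**Theorem 3.1 (Summary).** *Let $w:\{0,1\}^n\to\mathbb R$, and let $I\subseteq\mathbb R$ be an interval.*

*(I) Some betting system achieves $w$ if and only if $\sum_\Theta w(\Theta)=0$.*

*(II) That system is unique and is given by (3.3).*

*(III) Some betting system with all bets in $I$ achieves $w$ if and only if $\sum_\Theta w(\Theta)=0$ and all the numbers (3.3) lie in $I$.*

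Formula (3.3) is equation (3.6) of [1] with the terms paired. The choice $I=(-\beta,\beta)$ gives Cover's strict bound on the bets, and $I=[-\beta,\beta]$ gives the weak bound.

### 3.2 Winnings that depend only on the number of ones

Suppose that $w(\Theta)=\hat w(|\Theta|)$, and put

$$d_i=\tfrac12\bigl[\hat w(i+1)-\hat w(i)\bigr],\qquad 0\le i\le n-1.$$

Then (3.3) reads

$$b_k(h)=2^{-(n-k)}\sum_{u\in\{0,1\}^{n-k}}d_{|h|+|u|}. \tag{3.4}$$

Every bet is an average of the $d_i$. Every $d_i$ is itself a bet, since $b_n(h)=d_{|h|}$. Hence an interval contains all the bets exactly when it contains all the $d_i$, and Theorem 3.1 gives the following.

**Theorem 3.2.** *The winnings $\hat w(|\Theta|)$ are achievable with all bets in an interval $I$ if and only if*

$$\sum_{i=0}^n\binom ni\hat w(i)=0\qquad\text{and}\qquad d_0,\ldots,d_{n-1}\in I. \tag{3.5}$$

*For $I=(-\beta,\beta)$, the second condition is $|\hat w(i+1)-\hat w(i)|<2\beta$ for $0\le i\le n-1$.*

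The index $i=0$ is needed, as the case $n=1$ shows. It is present in (3.12) of [1], though missing from the restatement (3.15) in the text I used.

### 3.3 Examples

#### 3.3.1 Example 1: an excluded sequence

Cover observed that a gambler who knows that one sequence $z$ cannot occur may prescribe his winnings $w$ freely on all the others, if bets are unbounded. In terms of parlays, his plan is

$$\sum_{y\ne z}w(y)\,(P_y-P_z).$$

It needs no capital, since all parlays start with the same amount, and it pays $w(y)$ on each $y\ne z$.

#### 3.3.2 Example 2: best of three

Let $n=3$, and suppose the gambler wishes to win 1 if ones are in the majority and lose 1 otherwise. These winnings sum to zero, and $(d_0,d_1,d_2)=(0,1,0)$. By (3.4), he must bet $\frac12$ at each of the first two stages. At the third he bets 1 if the first two bits differ, and nothing if they agree.

### 3.4 Summary

The only outside fact used is that a linear map from $\mathbb R^N$ onto $\mathbb R^N$ is one-to-one. It conceals no difficulty, for in this case it can also be checked directly. Suppose that a plan always ends with 0, and that it holds $f$ after the history $h$. Continuing the sequence so that no bet loses gives $f+|b_k(h)|\le0$. Continuing it so that no bet wins gives $f-|b_k(h)|\ge0$. So every bet is zero, and then $c=0$.

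## 4 Random Predictors

A predictor is right at stage $k$ with probability $\frac12+(p_k-\frac12)(2\Theta_k-1)$. Its expected score on $\Theta$ is therefore

$$\bar s(\Theta)=\frac12+\sum_{k=1}^n\frac{p_k(\Theta_{<k})-\frac12}{n}\,(2\Theta_k-1). \tag{4.1}$$

Thus predictors correspond exactly to plans with capital $\frac12$ and bets in $[-\frac1{2n},\frac1{2n}]$, and the expected score is the terminal fortune.

**Theorem 4.1.** *A function $\phi:\{0,1\}^n\to\mathbb R$ is the expected score of a predictor if and only if $2^{-n}\sum_\Theta\phi(\Theta)=\frac12$ and all the numbers*

$$p_k(h)=\frac12+\frac n2\cdot 2^{-(n-k)}\sum_{u\in\{0,1\}^{n-k}}\bigl[\phi(h1u)-\phi(h0u)\bigr] \tag{4.2}$$

*lie in $[0,1]$. The predictor is then unique and is given by (4.2).*

*The numbers (4.2) lie in $[0,1]$ whenever changing one bit always changes $\phi$ by at most $1/n$. If $\phi$ depends only on the number of ones, the converse also holds.*

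**Proof.** The first part is (3.2) and (3.3) for $w=\phi$, read through (4.1). The second holds because an average of numbers in $[-\frac1n,\frac1n]$ lies in that interval. If $\phi$ depends only on the number of ones, then every one-bit difference equals, up to sign, some $\phi(h1)-\phi(h0)$ with $h\in\{0,1\}^{n-1}$. The case $k=n$ of (4.2) then gives the converse. ∎

This includes the form of Cover's result stated as Lemma 1 in [2], where mistakes are counted in place of correct guesses.

## 5 Conclusions

The $2^n$ parlays form a basis for the plans of play, and the coordinates of a plan in this basis are its terminal fortunes. Cover's zero-sum condition says that the parlays in the expansion cost nothing in total, and his betting formula adds up their stakes.
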